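# On the deterministic computation of all supported non-dominated vectors in multi-objective integer network flow problems with a common lot size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with listing the supported non-dominated vectors of an integer network flow problem with a fixed number of objectives. The running time is measured by the input size $L$ and the number $N$ of these vectors, rather than by the number of efficient flows. A deterministic polynomial bound for all networks would solve the bipartite exact matching problem. We overcome this obstacle when all supplies and capacities are multiples of a moderately large integer $M$. The graph and the costs are arbitrary, and the flows need not be multiples of $M$. For each fixed $\varepsilon>0$, our deterministic algorithm is polynomial in $L$ and $N$ when $M\ge c_\varepsilon L^{\varepsilon}\log^2(2N)$. It takes time $(LN)^{O(\log L)}$ already when $M\ge c\log^2L\,\log^2(2N)$. The proof rests on a new cancellation theorem for sumsets. The method also covers networks whose supported extreme flows are non-degenerate by a polynomial margin.

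*Keywords:* Multi-objective network flows; Supported non-dominated vectors; Output-sensitive algorithms; Exact matching; Sumsets

## 1. Introduction

In a multi-objective integer network flow (MOINF) problem, the supported non-dominated vectors are the outcomes that minimize some positive weighted sum of the objectives. They form the first phase of two-phase methods. They are also a natural target for efficient algorithms, because the whole non-dominated set cannot be listed in output-polynomial time, even for bi-objective shortest paths, unless P = NP [4].

Three lines of earlier work bear on their computation:

1. *Cycle methods.* Eusébio and Figueira [9] observed that supported vectors need not come from edges of the flow polytope, and generated the supported flows through cycles of zero weighted cost. For a fixed number of objectives, Könen and Stiglmayr [12] obtained a running time polynomial in the input size and the number of supported *flows*. One vector, however, may be the image of exponentially many flows.
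2. *Objective space methods.* These avoid equivalent flows by solving integer programs. Passing from one supported vector to the next in a prescribed order is NP-hard [13].
3. *Exact weight methods.* The exact matching problem [17] asks for a perfect matching with a prescribed number of red edges. It has a randomized polynomial algorithm [16], and a recent preprint gives a deterministic subexponential one [10]. Du [7] has announced a deterministic polynomial algorithm for bipartite graphs, which would supersede Corollary 3.1 below. We have not been able to verify that result and do not use it.

Exact matching is a real obstacle here. In an assignment network, give red edges the cost $(1,0)$ and the other edges the cost $(0,1)$. Every flow is then supported, and the short list of supported vectors answers the exact matching problem.

We show that this obstacle disappears when supplies and capacities come in lots of a common size $M$. For a fixed number of objectives, Theorem 3.2 lists all supported vectors deterministically, each with one flow:

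- in time polynomial in $L$ and $N$, if $M\ge c_\varepsilon L^\varepsilon\log^2(2N)$ for a fixed $\varepsilon>0$;
- in time $(LN)^{O(\log L)}$, if $M\ge c\log^2L\,\log^2(2N)$.

Equivalently, the theorem treats any network in which flow is measured in units of $1/M$. The required $M$ is only polylogarithmic in the costs. By comparison, the classical description of an $M$-fold sumset may need $M$ as large as the range of the values [11]. We do not settle the case $M=1$.

The algorithm works on the network divided by $M$. It stores one flow per known outcome and follows residual cycles that may exceed the capacities by a bounded factor. It may miss outcomes of this small network. The central result, Theorem 3.1, shows that the missed outcomes contribute nothing new to sums of $M$ outcomes.

Section 2 fixes the notation and reduces the problem to single faces. Section 3 develops and analyses the algorithm. Section 4 contains an example, and Section 5 concludes.

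## 2. The multi-objective network flow problem with lots

Consider a directed graph with $m\ge2$ nodes, none of them isolated, and $n$ arcs. Parallel arcs are allowed. Let $A$ be the incidence matrix, $b$ an integer supply vector, $u\ge0$ an integer capacity vector, and $C$ an integer cost matrix with $p$ rows. The MOINF problem is

$$\text{“min”}\ f(x)=Cx\quad\text{subject to}\quad Ax=b,\quad 0\le x\le u,\quad x\text{ integer}.\tag{1}$$

We assume that (1) is feasible. Let $U\ge1$ be the largest capacity, $\Delta$ the largest absolute cost, and $L$ the binary input size. Logarithms have base 2.

An *outcome* is the image $f(x)$ of a feasible integer flow. There are at most $(nU\Delta+1)^p$ outcomes. A flow and its outcome are *supported* if they minimize $\lambda^Tf$ for some $\lambda$ with all components positive. The number of supported outcomes is $N$.

The *residual network* of a flow $x$ contains, for each arc $e$, a forward copy with capacity $u_e-x_e$ and a backward copy with capacity $x_e$. Their cost vectors are $C_e$ and $-C_e$. We write $r(x)$ for the vector of these $2n$ capacities, and omit copies of capacity zero from the residual network.

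A non-negative integer vector $g$ on the residual arcs has a cost vector $f(g)$, a vector $\partial g$ of net outflows at the nodes, and a *congestion* $\max_a g_a/r_a(x)$. It is a *circulation* if $\partial g=0$. Adding $g$ to a flow means adding its forward entries and subtracting its backward entries. We use the integrality, cycle decomposition and optimality theorems for flows as given in [1].

The first reduction is standard; compare [5,12].

**Proposition 2.1.** *For fixed $p$, one can compute, in time polynomial in $L$ and $N$, a family of networks whose integer flows together are exactly the supported flows. Each network arises by fixing some arcs at $0$ or at their capacity.*

**Proof.** Let $Q$ be the convex hull of the outcomes plus $\mathbb R^p_{\ge0}$. Its vertices are supported outcomes. Let $E$ initially contain the lexicographically smallest outcome. For each facet $\lambda^Ty\ge\gamma$ of $\operatorname{conv}(E)+\mathbb R^p_{\ge0}$, minimize $(\lambda^Tf,f_1,\dots,f_p)$ lexicographically. The result is a vertex of $Q$, and we add it to $E$ if it violates the facet. After at most $N$ rounds we have $Q$. In fixed dimension, each round and the computation of all faces of $Q$ take polynomial time.

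For a proper face $F$, let $\lambda_F$ be the sum of the inner normals of the facets containing it. These normals are non-negative, and $\lambda_F$ exposes $F$. A positive vector that exposes $F$ is a non-negative combination of the same normals, so such a vector exists exactly when $\lambda_F>0$. For each such face, minimize $\lambda_F^Tf$ and fix the arcs of non-zero reduced cost according to complementary slackness. □

We call these networks *face networks*. Their fixed arcs are deleted, which adjusts the supplies and shifts $f$ by a constant.

**Definition 2.1.** A network has *lot size* $M$ if $M$ divides every entry of $b$ and $u$. In that case $X_j$ denotes the set of integer flows for the data $(jb/M,\,ju/M)$, and $Y_j=f(X_j)$.

Face networks inherit the lot size. For a set $Z$ of vectors, $jZ$ denotes the set of sums of $j$ elements of $Z$, with repetitions allowed. If $Z$ is finite and non-empty, then $|jZ|$ is non-decreasing in $j$.

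**Proposition 2.2** (Baum and Trotter [3]). *Every $x\in X_j$ is a sum of $j$ members of $X_1$, which can be found in time polynomial in $j$ and $L$. Hence $Y_j=jY_1$.*

**Proof.** The vector $x/j$ is a fractional flow for the data of $X_1$. By integrality there is $x'\in X_1$ with $\lfloor x/j\rfloor\le x'\le\lceil x/j\rceil$. Then $x-x'\in X_{j-1}$, and we repeat. Conversely, any sum of $j$ members of $X_1$ lies in $X_j$. □

## 3. A cycle algorithm in the objective space

We have to compute $Y_M=MY_1$, although computing $Y_1$ is as hard as exact matching. The following property makes a subset of $Y_1$ an adequate substitute.

**Definition 3.1.** Let $Y\subset\mathbb Z^p$ be finite and let $\kappa\ge2$ be an integer. A non-empty set $Z\subseteq Y$ is *$\kappa$-closed in $Y$* if

$$y+(\kappa-1)z\in\kappa Z\qquad\text{for all }y\in Y,\ z\in Z.\tag{2}$$

Thus an unknown outcome can be rewritten with known ones, provided that it is accompanied by $\kappa-1$ copies of a known one. The condition is reminiscent of the Ratliff–Rush closure of an ideal [18].

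The difficulty is that a given sum may contain no known outcome at all. We shall borrow some, and show that the loan can be repaid after logarithmically many rounds.

**Theorem 3.1.** *Let $Z$ be $\kappa$-closed in $Y$. If $M$ and $h$ are positive integers with $|MZ|<2^h$ and $M\ge4\kappa h^2$, then $MZ=MY$.*

**Proof.** Put $s=2h(\kappa-1)$ and $t=s+2h=2h\kappa$, so that $M\ge2ht$. We begin with four observations.

(a) *If $jh\le M$ and $a_1,\dots,a_{2h}\in jZ$, then there are disjoint non-empty index sets $I,J$ with $|I|=|J|$ and $\sum_{i\in I}a_i=\sum_{i\in J}a_i$.*

Choose one index from each of the pairs $\{1,2\},\dots,\{2h-1,2h\}$. The $2^h$ resulting sums lie in $(jh)Z$, which has fewer than $2^h$ elements. Take two choices with the same sum and remove their common indices.

(b) *For every $j$, each element of $jZ$ is a sum of $j$ elements of $Z$ of which fewer than $2h$ are distinct.*

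This is the exchange argument of Eisenbrand and Shmonin [8]. Take the representation whose multiplicity vector is lexicographically largest. If it uses $2h$ distinct elements, apply (a) to them. We may raise the multiplicities on $I$ by one and lower those on $J$ by one, or do the opposite. One of these changes contradicts maximality.

(c) *If $j\ge s$, then $jZ+Y\subseteq(j+1)Z$.*

In a representation given by (b), some element occurs at least $\kappa-1$ times. Apply (2) to that element.

(d) *If $a\in sZ$ and $B\in tY$, then $a+B=2a'+e$ for some $a'\in sZ$ and $e\in(2h)Z$.*

By (c), $a+B\in(2s+2h)Z$. Take a representation given by (b). Fewer than $2h$ of its multiplicities are odd, so it contains $s$ disjoint pairs of equal summands. Let $a'$ be the sum of one member of each pair, and let $e$ be the sum of the $2h$ summands outside the pairs.

Now let $y=y_1+\dots+y_M$ with all $y_i\in Y$. Form $2h-1$ disjoint blocks of $t$ summands each, with sums $B_1,\dots,B_{2h-1}$. Choose any $a_1\in sZ$. Repeated use of (d) gives $a_2,\dots,a_{2h}\in sZ$ and $e_1,\dots,e_{2h-1}\in(2h)Z$ such that

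$$a_j+B_j=2a_{j+1}+e_j\qquad(j=1,\dots,2h-1).\tag{3}$$

Since $sh\le M$, observation (a) applies to $a_1,\dots,a_{2h}$. Let $i$ be the least index in $I\cup J$, and name the sets so that $i\in I$. Then $J\subseteq\{i+1,\dots,2h\}$, and in particular $i<2h$. Adding the equations (3) for $j\ge i$ gives

$$a_i+\sum_{j=i}^{2h-1}B_j=\sum_{j=i+1}^{2h}a_j+a_{2h}+\sum_{j=i}^{2h-1}e_j.$$

On the right, replace $\sum_{j\in J}a_j$ by $\sum_{j\in I}a_j$. The number of terms does not change, and $a_i$ now occurs on both sides. After cancelling it, the right side has $2h-i$ terms from $sZ$ and $2h-i$ terms from $(2h)Z$. Therefore

$$\sum_{j=i}^{2h-1}B_j\in\big((2h-i)t\big)Z.$$

We have rewritten $(2h-i)t\ge s$ of the summands of $y$ as equally many elements of $Z$. Adding the other summands one at a time by (c) gives $y\in MZ$. The reverse inclusion follows from $Z\subseteq Y$. □

It remains to construct a closed set with small $\kappa$. Put $\ell=mn(1+\lfloor\log U\rfloor)$, choose an integer $k$ with $1\le k\le\lceil\log\ell\rceil$, and define

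$$d=\lceil\ell^{1/k}\rceil,\qquad \eta=\frac1{3kd},\qquad \kappa=3kd\,\lceil\log(4n)\rceil.\tag{4}$$

These values are fixed once for the input network. They serve for every network with at most $m$ nodes, at most $n$ arcs and capacities at most $U$. Note that $\ell\le d^k\le2\ell^2$.

We need an approximate solution of a min–max path problem. Polylogarithmic approximations in quasi-polynomial time are due to Li, Xu and Zhang [14] and to Makarychev, Ovsiankin and Tani [15]. We prove a deterministic version with adjustable depth. It combines recursive greedy search [6] with exponential weights for congestion [2].

Let $H$ be a directed multigraph and let $R$ be a set of at most $2n$ resources. Each arc of $H$ places a rational load $\theta\in(0,1]$ on one resource. For a walk $W$, let $\operatorname{load}(W)\in\mathbb Q^R$ be the vector of total loads.

**Proposition 3.1.** *There is a deterministic procedure that, given nodes $\sigma,\sigma'$ of $H$, returns a walk from $\sigma$ to $\sigma'$ or reports failure. If some such walk has at most $\ell$ arcs and all loads at most $1$, then it returns a walk with all loads at most $\kappa$. Its time is $(L\,|H|)^{O(k)}$, where $|H|$ is the encoding size of $H$.*

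**Proof.** For a positive vector $w\in\mathbb Q^R$, let $|w|$ be the sum of its entries. Define $W\circ w$ by traversing $W$ and, at each arc, multiplying the weight of that arc's resource by $1+\eta\theta$. Among several walks, the *best* is one that minimizes $|W\circ w|$.

The procedure $\mathrm{Route}_0(\sigma,\sigma',w)$ returns the best walk from $\sigma$ to $\sigma'$ with at most one arc, if there is one.

For $j\ge1$, the procedure $\mathrm{Route}_j(\sigma,\sigma',w)$ fills a table. Initially only $W_0[\sigma]$ is defined, and it is the empty walk. For $i=1,\dots,d$ and each node $\rho$, let $W_i[\rho]$ be the best of the walks

$$W_{i-1}[\rho']\ \text{ followed by }\ \mathrm{Route}_{j-1}\big(\rho',\rho,\,W_{i-1}[\rho']\circ w\big),$$

taken over the nodes $\rho'$ for which both parts exist. The procedure returns $W_d[\sigma']$ if it is defined.

Let $\alpha_j=\exp(2j/(3k))$, so that $\alpha_j<2$ for $j\le k$. Suppose that $W^*$ is a walk from $\sigma$ to $\sigma'$ with at most $d^j$ arcs and all loads at most $1$. We claim that, for every positive $w$, $\mathrm{Route}_j(\sigma,\sigma',w)$ returns a walk $W$ with

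$$|W\circ w|-|w|\le\alpha_j\,\eta\,\langle w,\operatorname{load}(W^*)\rangle.\tag{5}$$

For $j=0$, the candidate $W^*$ itself satisfies (5) with equality.

For $j\ge1$, cut $W^*$ into $d$ consecutive, possibly empty, walks $W_i^*$ with at most $d^{j-1}$ arcs each. Let $\sigma_0=\sigma$ and let $\sigma_i$ be the end of $W_i^*$. By induction, all entries $W_i[\sigma_i]$ exist. Put $w^i=W_i[\sigma_i]\circ w$ and $\delta_i=|w^i|-|w|$. The candidate $\rho'=\sigma_{i-1}$ shows that

$$\delta_i\le\delta_{i-1}+\alpha_{j-1}\eta\,\langle w^{i-1},\operatorname{load}(W_i^*)\rangle.$$

Since $w^{i-1}\ge w$ and the loads of $W_i^*$ are at most $1$,

$$\langle w^{i-1},\operatorname{load}(W_i^*)\rangle\le\langle w,\operatorname{load}(W_i^*)\rangle+\delta_{i-1}.$$

Hence $\delta_i\le(1+2\eta)\delta_{i-1}+\alpha_{j-1}\eta\langle w,\operatorname{load}(W_i^*)\rangle$. As $\delta_0=0$ and $(1+2\eta)^d\le\exp(2/(3k))$, inequality (5) follows.

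Call $\mathrm{Route}_k$ with all weights equal to $1$. Under the hypothesis of the proposition, (5) gives $|W\circ w|\le(1+2\eta)|R|\le4n$. We have $1+\eta\theta\ge2^{\eta\theta}$, so a resource with total load $\Theta$ has final weight at least $2^{\eta\Theta}$. Thus $\Theta\le\log(4n)/\eta\le\kappa$.

The recursion has depth $k$, and each call makes at most $d|H|^2$ further calls. Every weight is a product of at most $d^k\le2\ell^2$ rational factors, so its encoding size is polynomial. □

**Proposition 3.2.** *Let $x$ be an integer flow of a network. Let $N'$ be the number of distinct cost vectors of its residual circulations with congestion at most $\kappa+1$. In deterministic time $(LN')^{O(k)}$ one can compute a set of residual circulations, each of congestion at most $\kappa$, whose cost vectors include $f(x')-f(x)$ for every integer flow $x'$ of that network.*

**Proof.** A *step* sends $\tau$ units along one residual arc $a$, where $\tau$ is a power of two and $\tau\le r_a(x)$. The *signature* of a sum $g$ of steps is $(\partial g,f(g))$. Write $\chi_i$ for the unit vector of node $i$. A signature is *admissible* if its first component is zero, or has the form $\tau(\chi_i-\chi_j)$ where $\tau$ is a power of two and some residual path from $j$ to $i$ has all capacities at least $\tau$.

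For a set $\Sigma$ of signatures, let $H(\Sigma)$ be the multigraph with node set $\Sigma$ that has an arc from $\sigma$ to $\sigma'$ for each step with signature $\sigma'-\sigma$. The resources are the residual arcs, and a step places load $\tau/r_a(x)$ on $a$. The steps of a walk from $0$ to $\sigma$ add up to a vector with signature $\sigma$, whose congestion is the largest load of the walk.

Start with $\Sigma=\{0\}$ and the zero vector as its witness. Consider each admissible $\sigma'\notin\Sigma$ obtained by adding the signature of a step to a member of $\Sigma$. Apply Proposition 3.1 in $H(\Sigma\cup\{\sigma'\})$, from $0$ to $\sigma'$. If it returns a walk with all loads at most $\kappa$, add $\sigma'$ to $\Sigma$ and keep the sum of the steps as its witness. Stop when a full pass adds nothing, and return the witnesses that are circulations.

*Completeness.* The difference $x'-x$ is a residual circulation of congestion at most $1$ that uses at most $n$ arcs. It decomposes into at most $n$ simple cycles with integer multiplicities at most $U$. Expand each multiplicity in binary, and traverse the cycle arc by arc once for each power of two in the expansion. This writes $x'-x$ as a sum of at most $\ell$ steps.

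Each partial sum has congestion at most $1$. Its signature is admissible, because the rest of the current cycle provides the required path. Suppose that $\sigma'$ is the first of these signatures missing from the final set $\Sigma$. The steps leading to it form a walk in $H(\Sigma\cup\{\sigma'\})$ that satisfies the hypothesis of Proposition 3.1. The last pass would then have added $\sigma'$, a contradiction.

*Time.* There are at most $1+m^2(1+\log U)$ admissible first components. Fix a non-zero one, together with a simple path as in the definition. Sending $\tau$ units along this path turns each witness with that first component into a circulation of congestion at most $\kappa+1$, and shifts all their costs by the same vector. So each first component, including zero, occurs in at most $N'$ members of $\Sigma$. The size of $\Sigma$ and the number of calls are therefore polynomial in $L$ and $N'$. □

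**Algorithm 1.** *Supported vectors of a network with lots.*

Input: Problem (1), a lot size $M>\kappa$, and the parameter $k$.
Output: A set of supported vectors, each with one flow.

*Step 1*: Compute the face networks of Proposition 2.1. Perform Steps 2 and 3 on each of them.

*Step 2*: Find a flow in $X_1$, store it, and let $Z$ consist of its outcome. While some stored flow $x$ is unprocessed, process it as follows.

(a) Apply Proposition 3.2 to $x$, in the network that defines $X_1$.

(b) For each returned circulation $g$, split $\kappa x+g\in X_\kappa$ into $\kappa$ flows of $X_1$ by Proposition 2.2.

(c) Whenever one of these flows has an outcome outside $Z$, store the flow and add its outcome to $Z$.

*Step 3*: Compute $MZ$ by $O(\log M)$ sumset operations, following the binary expansion of $M$. Keep one flow for each vector in each sumset.

*Step 4*: Restore the fixed arcs, merge the lists, and remove repeated vectors.

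### 3.1. The correctness and complexity of the algorithm

**Proposition 3.3.** *Apply Steps 2 and 3 to any network with lot size $M>\kappa$. They take time $(L\,|Y_M|)^{O(k)}$ and return a subset of $Y_M$, with a flow for each vector. If this subset has fewer than $2^h$ elements and $M\ge4\kappa h^2$, then it equals $Y_M$.*

**Proof.** If $x\in X_1$ and $g$ is a residual circulation of congestion at most $j$, then $jx+g\in X_j$. With $j=\kappa$, this justifies Step 2(b). With $j=\kappa+1$, it gives $N'\le|Y_{\kappa+1}|\le|Y_M|$ in Proposition 3.2. At most $|Y_1|\le|Y_M|$ flows are processed. Every set formed in Step 3 is $jZ$ for some $j\le M$, and so has at most $|Y_M|$ elements. This proves the time bound, and clearly $MZ\subseteq Y_M$.

Let $y\in Y_1$, and let $z=f(x)$ for a stored flow $x$. When $x$ was processed, a circulation $g$ with $f(g)=y-z$ was found. The flow $\kappa x+g$ has outcome $y+(\kappa-1)z$, and the outcomes of its $\kappa$ summands belong to the final set $Z$. Thus $Z$ is $\kappa$-closed in $Y_1$. Theorem 3.1 and Proposition 2.2 give $MZ=MY_1=Y_M$. □

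**Theorem 3.2.** *Fix $p$, and suppose that all supplies and capacities are multiples of $M>\kappa$. Algorithm 1 is deterministic, takes time $(LN)^{O(k)}$, and returns only supported non-dominated vectors, each with an efficient flow. If it returns fewer than $2^h$ vectors and $M\ge4\kappa h^2$, then it returns all of them.*

*In particular, there are constants $c_\varepsilon$ and $c$ such that all supported non-dominated vectors can be listed:*

(i) *in time polynomial in $L$ and $N$, if $\varepsilon>0$ is fixed and $M\ge c_\varepsilon L^\varepsilon\log^2(2N)$;*

(ii) *in time $(LN)^{O(\log L)}$, if $M\ge c\log^2L\,\log^2(2N)$.*

**Proof.** Each face network has at most $N$ outcomes, and its list is no longer than the merged list. The first part therefore follows from Propositions 2.1 and 3.3.

For the second part, take $h=\lfloor\log N\rfloor+1$ and note that $\ell=O(L^3)$. The choice $k=\lceil\log\ell\rceil$ gives $d=2$ and $\kappa=O(\log^2L)$, which proves (ii). The choice $k=\min\{\lceil4/\varepsilon\rceil,\lceil\log\ell\rceil\}$ gives $\kappa=O_\varepsilon(L^\varepsilon)$, which proves (i). □

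The condition on $M$ can be guaranteed in advance through the bound $N\le(nU\Delta+1)^p$. It can also be checked afterwards, because the first part of the theorem refers only to the length of the computed list.

For small data, the unsupported vectors can be obtained as well.

**Corollary 3.1.** *Fix $p$, $\gamma$ and $\varepsilon>0$. Consider networks with lot size $M$ and with $U,\Delta\le n^\gamma$. All outcomes, and hence all non-dominated vectors, can be computed deterministically in polynomial time if $M\ge n^\varepsilon$. They can be computed in time $n^{O(\log n)}$ if $M\ge c_{p,\gamma}\log^4n$, for a suitable constant $c_{p,\gamma}$.*

*Under the same conditions on $M$, with $M\le n^\gamma$, these time bounds hold for the following problem: given a bipartite graph with $n$ edges and integer weights of absolute value at most $n^\gamma$, decide whether some $M$ perfect matchings, repetitions allowed, have a prescribed total weight.*

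**Proof.** Apply Proposition 3.3 to the whole network. Both $L$ and $|Y_M|$ are polynomial in $n$, so $h=O(\log n)$ suffices. A sufficiently large constant $k$ gives $4\kappa h^2\le n^\varepsilon$ for all large $n$, and bounded $n$ is handled by exhaustive search. The choice $k=\lceil\log\ell\rceil$ gives $4\kappa h^2=O(\log^4n)$.

For matchings, direct all edges from one side to the other, and use supplies $\pm M$ and capacities $M$. By Proposition 2.2, the integer flows are exactly the sums of $M$ perfect matchings. □

### 3.2. Networks without a common lot size

Two consequences hold without any divisibility assumption. Throughout this subsection $p$ is fixed, and $h$ is the least integer with $2^h>(nU\Delta+1)^p$. The first result shows that, in any network, only flows close to the arc bounds can cause difficulty.

**Proposition 3.4.** *Let $M=4\kappa h^2$. For any network, one can deterministically compute in time $(LN)^{O(k)}$ a set of supported vectors with the following property. It contains $f(x)$ whenever the integer flow $x$ is optimal for some $\lambda>0$ and satisfies $M\le x_e\le u_e-M$ on every arc whose flow varies among the optima for $\lambda$.*

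**Proof.** In each face network, choose an integer flow $x^0$ and impose the bounds

$$x^0-M\lfloor x^0/M\rfloor\le x\le x^0+M\lfloor(u-x^0)/M\rfloor.$$

They lie within the original bounds, and they retain each flow of the statement in the face network belonging to its $\lambda$. After the lower bounds are shifted to zero, the network has lot size $M$. Apply Proposition 3.3. □

The second result gives the complete list under a quantitative non-degeneracy assumption. Put

$$K=\max\{4\kappa h^2,\ 2(\kappa+1)(n+1)\},\qquad\mu=3K(K+1)(m+n).$$

Both numbers are polynomial in $L$.

**Theorem 3.3.** *Suppose that all capacities are at least $\mu$, and that every supported extreme flow $x$ has a spanning tree of arcs satisfying $\mu\le x_e\le u_e-\mu$. Then all supported non-dominated vectors can be listed deterministically in time $(LN)^{O(k)}$.*

**Proof.** Consider one face network, with data $(b,u)$, flow polytope $P$ and outcome set $Y$. Round $(b,u)/(K+1)$ to an integer vector $(b^0,u^0)$, changing each entry by less than one and keeping the sum of the supplies zero. Put $(b^1,u^1)=(b,u)-K(b^0,u^0)$. Each entry of either vector differs from that of $(b,u)/(K+1)$ by at most $K$. Let $P^0,P^1$ be the corresponding flow polytopes and $Y^0,Y^1$ their outcome sets.

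Let $v$ be a vertex of $P$. The arcs of its tree are strictly between their bounds, so they belong to the face network, and every other arc is at a bound. Hence each positive entry of $r(v)$ is at least $\mu$. Let $v^0$ and $v^1$ be the basic solutions for the two new data vectors that have the same tree and the same arcs at their upper bounds.

Each residual capacity of a basic solution is a linear function of the data with coefficients in $\{0,\pm1\}$. The entries of $r(v^0)$ and $r(v^1)$ therefore differ from those of $r(v)/(K+1)$ by at most $K(m+n)$. The zero entries of $r(v)$ remain zero. By the choice of $\mu$,

$$\frac23\,\frac{r(v)}{K+1}\le r(v^i)\le\frac43\,\frac{r(v)}{K+1}\qquad(i=0,1).$$

So $v^0$ and $v^1$ are feasible, they have the same residual arcs as $v$, and $r(v^1)\le2r(v^0)$. By linearity, $v=Kv^0+v^1$.

By the negative-cycle criterion, $v^0$ is optimal in $P^0$ for every scalar cost for which $v$ is optimal in $P$. Thus every vertex of $P^0$ has the form $v^0$. From $v^0$ we can read off the tree and compute $v^1$.

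By convexity, $P$ is the Minkowski sum of $P^1$ and the dilate $KP^0$. For an integer $x\in P$, the system

$$Ax'=Kb^0,\qquad 0\le x'\le Ku^0,\qquad x-u^1\le x'\le x$$

therefore has a real solution, and so an integer one. With Proposition 2.2, this gives $Y=KY^0+Y^1$. In particular $|KY^0|\le N$, and Proposition 3.3 lists $KY^0$, with a flow $x\in KP^0$ for each vector.

For each such $x$, write $x/K$ as a convex combination of at most $n+1$ vertices, which takes polynomial time. Let $v^0$ be a vertex with the largest coefficient. Then

$$r(x)\ge\frac K{n+1}\,r(v^0)\ge(\kappa+1)\,r(v^1).$$

Consequently $x+v^1+g\in P$ for every residual circulation $g$ of $v^1$ with congestion at most $\kappa+1$. Proposition 3.2, applied to $v^1$, thus has $N'\le N$. The flows $x+v^1+g$ that it provides attain every vector of $f(x)+Y^1$. Taken over all listed $x$, they attain exactly $Y$. Proposition 2.1 completes the proof. □

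## 4. An illustrative example

Consider three nodes, with supply $M$ at node 1 and demand $M$ at node 3. Two arcs lead from 1 to 2, with costs $(0,1)$ and $(1,0)$. Three arcs lead from 2 to 3, with costs $(0,3)$, $(1,2)$ and $(3,0)$. All capacities equal $M$.

Every flow satisfies $f_1+f_2=4M$. Hence all $(M+1)^2(M+2)/2$ integer flows are supported, and we may identify an outcome with its first component.

The members of $X_1$ are six paths, which we name by the first costs of their two arcs.

| Path | $[0,0]$ | $[1,0]$ | $[0,1]$ | $[1,1]$ | $[0,3]$ | $[1,3]$ |
|---|---|---|---|---|---|---|
| Outcome | 0 | 1 | 1 | 2 | 3 | 4 |

The only path with outcome 2 differs from $x=[0,0]$ by two cycles of cost one. The guarantee of Proposition 3.2 would also be met by the circulation $g$ that uses the first cycle twice. Then $2x+g$ splits into two copies of $[1,0]$, and the outcome 2 is not discovered. Indeed, $Z=\{0,1,3,4\}$ is 2-closed in $Y_1$, because

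$$2+0=1+1,\qquad2+1=0+3,\qquad2+3=1+4,\qquad2+4=3+3.$$

For $M=1$, this closed set misses a supported vector. For every $M\ge2$, however, $MZ=\{0,1,\dots,4M\}$. Four stored paths then generate all $4M+1$ supported vectors.

In general, the threshold of Theorem 3.1 must grow at least linearly with $h$. For $\nu\ge2$, let

$$q=2^\nu-1,\qquad Z=\{2^i-jq:\ 0\le i<\nu,\ j\in\{0,1\}\},\qquad Y=Z\cup\{0\}.$$

The set $Z$ is 2-closed in $Y$, since $2^i-jq=(2^{i-1}-jq)+2^{i-1}$ for $i\ge1$, and $1-jq=(2^{\nu-1}-jq)+(2^{\nu-1}-q)$.

Take $M=\nu-1$ and consider a sum of $M$ elements of $Z$ modulo $q$. Merging equal powers of two, with $2^\nu\equiv1$, leaves a non-empty proper subset of $\{1,2,\dots,2^{\nu-1}\}$. Its sum is not divisible by $q$. Thus $0\in MY\setminus MZ$, while $\log|MZ|=O(\nu)$.

## 5. Conclusions

For a fixed number of objectives, the supported non-dominated vectors of a MOINF problem can be listed deterministically and output-sensitively when the data have a sufficiently large common lot size. A polylogarithmic lot size gives quasi-polynomial time, and an additional factor $L^\varepsilon$ gives polynomial time. The reason is that a set of outcomes closed under congested cycle moves has the same $M$-fold sums as the full outcome set. Non-degeneracy by a polynomial margin can replace divisibility.

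We leave open whether a polylogarithmic lot size already allows polynomial time, and whether $h^2$ can be replaced by $h$ in Theorem 3.1. The examples of Section 4 show that constant lot sizes, including the exact matching case $M=1$, need more than the closure property (2).
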